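# Refutably PAC Learning of a Known Target

Claude

*Autonomous unpublished manuscript*

A refutably PAC learning algorithm must decide whether a class contains a good approximation of the target, and must name one if it does. We ask whether naming takes more examples than deciding when the target is known, and only the distribution on strings of length at most $n$ is unknown. We show that the extra cost is a power of $n$, whose exponent depends on the ratio of the accuracy $\varepsilon$ to the refutation accuracy $\varepsilon'$. If $s$ examples suffice to decide and $\varepsilon\ge 18(j+1)!\,\varepsilon'$, then $(js/\varepsilon')^{O(j)}n^{2/(j+1)}$ examples suffice to name a hypothesis. Conversely, for all $\varepsilon'\le\varepsilon\le 1/8$ we construct a class for which deciding takes $O(\varepsilon'^{-3}\log(1/\varepsilon'))$ examples and naming takes $n^{\Omega(\varepsilon'/\varepsilon)}$. Thus the exponent tends to zero with $\varepsilon'/\varepsilon$, but it is never zero. We also obtain a characterization of polynomial-sample proper learnability for concepts with arbitrarily many labels.

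## 1 Introduction

In Valiant's model [Val84], a learner who is told the target needs no examples. The refutable model of Matsumoto and Shinohara [MS94] is different, because the target need not belong to the class $\mathcal F$. A learner who knows the target still needs examples for two purposes. It must decide whether $\mathcal F$ is adequate under the unknown distribution, and it must choose a member of $\mathcal F$. The bounds of [MS94] charge $\log|\mathcal F_n|$ for both at once. They do not tell us whether the evidence that saves a class from refutation is enough to find a good hypothesis in it.

Each task has been studied separately. Choosing a hypothesis for a known target is the model of Ben-David and Ben-David [BB11], and is closely related to distillation [Boi24] and EMX learning [BHM+19]. Refuting without choosing is distribution-free tolerant testing from samples [GGR98, PRR06]. Testing can be much cheaper than learning [GGR98, BFH21], but those separations measure the cost of discovering an unknown target in $\mathcal F$, which is zero here. We know of no published comparison of the two tasks for a known target. The closest technique is correlation rounding [RT12, BV24], whose usual form loses at least a factor of the logarithm of the domain size, that is, a factor of $n$.

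In this paper, we show that this factor can be reduced to $n^\theta$ for any $\theta>0$, if refutation is more accurate than learning by a constant factor depending on $\theta$. We then show that a positive power of $n$ is necessary for every such constant factor. We also give one class that can be refuted at every accuracy with a sample size independent of $n$, but cannot be learned with such a sample size.

Finally, we consider concepts with many labels. There, a learnable class need not be properly learnable [DS14], and Asilis et al. [ADD+25] found several obstacles to characterizing proper learnability. We prove that for polynomial sample sizes, refutability is exactly the missing condition.

## 2 From Refuting to Learning

Let $X=\Sigma^*$ for a fixed finite alphabet, and let $X_n$ consist of the strings of length at most $n$. For a nonempty class $\mathcal F\subseteq 2^X$, put $\mathcal F_n=\{g\cap X_n: g\in\mathcal F\}$ and $\dim\mathcal F_n=\log_2|\mathcal F_n|$. Examples are drawn independently from a distribution $P$ on $X_n$ and labeled by an arbitrary target $f\subseteq X$. We write
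$$opt(P)=\min_{g\in\mathcal F}P(f\triangle g).$$
Algorithms may be randomized and may depend on $n$ and on the accuracies. We count only the examples they use.

**Definition 1.** Consider an algorithm that receives a threshold $\eta\in[0,1)$. The following conditions are required for all $f$, $P$ and $\eta$.

(a) It is an *$\varepsilon'$-refuter* if it refutes $\mathcal F$ with probability at least $3/4$ when $opt(P)\ge\eta+\varepsilon'$, and with probability at most $1/4$ when $opt(P)\le\eta$.

(b) It is an *$(\varepsilon,\varepsilon',\delta)$-learner* if, with probability at least $1-\delta$, it refutes $\mathcal F$ when $opt(P)\ge\eta+\varepsilon'$, and outputs $h\in\mathcal F$ with $P(f\triangle h)<\eta+\varepsilon$ when $opt(P)\le\eta$.

We call the algorithm *informed* if it is also given $f$.

Condition (b) is the strongly refutably PAC learning of [MS94], and the case $\eta=0$ is their refutably PAC learning. A learner with $\delta=1/4$ is a refuter. This section proves a converse.

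Fix $f$ and $n$. Suppose that there is an informed $\varepsilon'$-refuter with sample complexity $s\ge1$, where $\varepsilon'\le1/2$. Put
$$\gamma=2\varepsilon',\qquad M=\lceil 2s^2+\varepsilon'^{-2}\rceil,\qquad r=\lceil M/\gamma\rceil .$$
The function $opt$ is concave, and is 1-Lipschitz in total variation. We use the refuter through the next lemma, which adapts a resampling argument of Goldreich and Ron [GR16].

**Lemma 1.** If $\hat\mu$ is the empirical distribution of $M$ independent points from $\mu$, then $opt(\mu)\le \mathbf E\,opt(\hat\mu)+\gamma$.

**Proof.** Suppose not, and put $\eta=\mathbf E\,opt(\hat\mu)+\varepsilon'$. Run the refuter on $s$ points drawn from $\hat\mu$. Their joint law is within $s^2/(2M)\le1/4$ of $\mu^s$ in total variation, so it refutes with probability at least $1/2$. By McDiarmid's inequality, $\Pr[opt(\hat\mu)>\eta]\le \exp(-2M\varepsilon'^2)<1/4$. Hence it refutes with probability less than $1/2$, a contradiction. □

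All random variables below take finitely many values, and mutual information $I$ is measured in nats. For a random point $z$, let $opt(z\mid S)$ be the expectation of $opt$ at the conditional law of $z$ given $S$. This is the least error on $z$ of a hypothesis chosen as a function of $S$. Further conditioning cannot increase it. In particular, if $z_1,z_2,\dots$ are exchangeable given $S$, then
$$opt(z_{t+1}\mid S,z_{\le t})\text{ is nonincreasing in }t. \tag{1}$$

**Definition 2.** We name two assertions.

(a) $\mathrm{Mix}(T,b,e)$: whenever $\nu$ is a random distribution, $z_1,z_2,\dots$ are independent with law $\nu$ given $(S,\nu)$, and $I(\nu;z_1\mid S)\le b$, we have
$$opt(z_{T+1}\mid S,z_{\le T})\le\mathbf E\,opt(\nu)+e .$$

(b) $\mathrm{Hint}(D,J,e)$: whenever $z_1,\dots,z_D$ are exchangeable given $(S,Y)$, and $I(Y;z_{\le D}\mid S)\le J$, we have
$$opt(z_D\mid S,z_{<D})\le opt(z_1\mid S,Y)+e .$$

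The second assertion says that examples can replace a hint $Y$ that carries $J$ nats. By (1), it remains true when $D$ increases. Pinsker's inequality gives $\mathrm{Hint}(1,\gamma^2,\gamma)$. The next two lemmas let each assertion improve the other.

**Lemma 2.** $\mathrm{Mix}(T,b,e)$ and $\mathrm{Hint}(D,Tb,e')$ imply $\mathrm{Hint}(D+K,Kb,e+e')$ for every integer $K\ge1$.

**Proof.** Let $S,Y,z_1,\dots,z_{D+K}$ satisfy the hypothesis of the last assertion. By the chain rule, some $0\le t<K$ has $I(Y;z_{t+1}\mid S')\le b$, where $S'=(S,z_{\le t})$. Let $\nu$ be the law of $z_{t+1}$ given $(S',Y)$. Then $\mathbf E\,opt(\nu)\le opt(z_1\mid S,Y)$.

Draw fresh independent points $w_1,w_2,\dots$ from $\nu$, and put $Y'=w_{\le T}$. We have $I(\nu;w_1\mid S')\le b$. Also, $(S',Y',z_{t+1})$ has the same law as $(S',Y',w_{T+1})$. Thus $\mathrm{Mix}(T,b,e)$ gives
$$opt(z_{t+1}\mid S',Y')\le opt(z_1\mid S,Y)+e.$$
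The points $z_{t+1},\dots,z_{t+D}$ are exchangeable given $(S',Y')$, and
$$I(Y';z_{t+1},\dots,z_{t+D}\mid S')\le I(Y';Y\mid S')\le Tb .$$
Apply $\mathrm{Hint}(D,Tb,e')$ to these points, and then use (1). □

The following lemma produces a hint for a long block of examples, with a bound on its information that does not depend on the length of the block. It uses conditionally independent copies, as in the method of Zhang and Yeung [ZY98].

**Lemma 3.** If $D\ge rM$, then $\mathrm{Hint}(D,J,e)$ implies $\mathrm{Mix}(2rD,\,J/(2rM),\,e+3\gamma)$.

**Proof.** Let $S,\nu,z_1,z_2,\dots$ be as in Definition 2(a), with $b=J/(2rM)$. For $i=r,r-1,\dots,1$ we construct a time $t_i$ and a row $B_i=(w_{i,1},\dots,w_{i,M})$ of points. Write $Y_i=(B_i,\dots,B_r)$ and $J_i=I(Y_i;z_{\le t_i}\mid S)$. We start with $t_{r+1}=2rD$ and empty $Y_{r+1}$, and maintain two properties.

(i) The points $z_1,\dots,z_{t_i}$ are exchangeable given $(S,Y_i)$.

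(ii) For any fixed indices $p_i,\dots,p_r$, the sequence $(z_{\le t_i},w_{i,p_i},\dots,w_{r,p_r})$ has the law of an initial segment of $z_1,z_2,\dots$.

By the chain rule, we can choose $t_i$ with $t_{i+1}-2D\le t_i<t_{i+1}-D$ and
$$I(Y_{i+1};z_{t_i+1}\mid S,z_{\le t_i})\le J_{i+1}/D.$$
Let $\mu_i$ be the law of $z_{t_i+1}$ given $(S,z_{\le t_i},Y_{i+1})$. Draw the entries of $B_i$ independently from $\mu_i$.

By (i) at the previous step, $\mu_i$ is a symmetric function of $z_{\le t_i}$, so (i) is preserved. The triple $(z_{\le t_i},w_{i,p},Y_{i+1})$ has the law of $(z_{\le t_i},z_{t_i+1},Y_{i+1})$, so (ii) is preserved. Since the entries of $B_i$ are conditionally independent,
$$\begin{aligned}
J_i&\le J_{i+1}+M\,I(z_{t_i+1};z_{\le t_i}\mid S,Y_{i+1})\\
&\le J_{i+1}+M\bigl(I(z_{t_i+1};z_{\le t_i}\mid S)+I(z_{t_i+1};Y_{i+1}\mid S,z_{\le t_i})\bigr)\\
&\le(1+1/r)J_{i+1}+Mb .
\end{aligned}$$
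Therefore $J_i\le rMb\,((1+1/r)^r-1)\le J$ for every $i$.

Let $\bar\mu$ be the empirical distribution of all $rM$ entries. Draw $M$ positions of the array uniformly with replacement. Each falls in a previously drawn row with probability at most $M/r\le\gamma$. Move these positions to distinct unused rows. By (ii), the resulting entries have the law of $z_{\le M}$. By concavity, their empirical distribution has expected $opt$ at most $\mathbf E\,opt(\nu)$. The Lipschitz property and Lemma 1 now give
$$\mathbf E\,opt(\bar\mu)\le\mathbf E\,opt(\nu)+2\gamma.$$
Applying Lemma 1 to each row and using concavity again, we get
$$\frac1r\sum_{i=1}^r\mathbf E\,opt(\mu_i)\le \mathbf E\,opt(\bar\mu)+\gamma\le\mathbf E\,opt(\nu)+3\gamma .$$

Choose $i$ with $\mathbf E\,opt(\mu_i)\le\mathbf E\,opt(\nu)+3\gamma$. Apply $\mathrm{Hint}(D,J,e)$ to $z_{t_i+1},\dots,z_{t_i+D}$, with $(S,z_{\le t_i})$ in place of $S$ and with hint $Y_{i+1}$. Its hypotheses hold by (i) and because $J_{i+1}\le J$. The conclusion follows from (1). □

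**Theorem 1.** Suppose that $\mathcal F$ has an informed $\varepsilon'$-refuter with sample complexity $s\ge 1$ at length $n$. Let $j\ge1$ be an integer with $18(j+1)!\,\varepsilon'\le\varepsilon<1$, and put $\lambda=1+\min\{\log_2|X_n|,\dim\mathcal F_n\}$. Then $\mathcal F$ has an informed $(\varepsilon,\varepsilon',\delta)$-learner at length $n$ with sample complexity
$$(js/\varepsilon')^{O(j)}\;\lambda^{2/(j+1)}\,\log(2/\delta).$$

**Proof.** For an integer $R\ge1$, put
$$D_i=rM\,i!\,(3rR)^i,\qquad J_i=\gamma^2R^{i(i+1)/2},\qquad e_i=4(i+1)!\,\gamma-3\gamma .$$
We prove $\mathrm{Hint}(D_i,J_i,e_i)$ by induction. The case $i=0$ is Pinsker's inequality.

For $i\ge1$, put $T=2rD_{i-1}\ge2rMR^{i-1}$. Lemma 3 gives $\mathrm{Mix}(T,b,e_{i-1}+3\gamma)$ for every $b\le J_{i-1}/(2rM)$. Apply Lemma 2 successively for $l=0,\dots,i-1$, with $b=J_{i-1}R^l/T$ and $K=TR$. Each application multiplies the permitted information by $R$. At the end, the information is $J_i$, the length is $D_{i-1}+iTR\le D_i$, and the error is $e_{i-1}+i(e_{i-1}+3\gamma)=e_i$. This completes the induction.

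Now take $R=\lceil(2rM\lambda/\gamma^2)^{2/(j(j+1))}\rceil$ and $m=2rD_j$. Then $J_j\ge2rM\lambda$ and $m\le(js/\varepsilon')^{O(j)}\lambda^{2/(j+1)}$. If $P$ is drawn from any finitely supported prior and the $z_t$ are drawn from $P$, then
$$opt(z_{m+1}\mid z_{\le m})\le\mathbf E\,opt(P)+8(j+1)!\,\varepsilon' .$$
When $\lambda\ge\log_2|X_n|$, this follows from Lemma 3, since $I(P;z_1)\le\lambda$. When $\lambda\ge\dim\mathcal F_n$, it follows from $\mathrm{Hint}(D_j,J_j,e_j)$, with a best concept in $\mathcal F_n$ for $P$ as the hint.

The randomized maps $X_n^m\to\mathcal F_n$ form a compact convex set. The expected excess error is affine and continuous in the map, and affine in the prior. By the minimax theorem [Fan53], one map $H$ has expected error at most $opt(P)+8(j+1)!\,\varepsilon'$ for every $P$. The learner is as follows.

**Learning Algorithm $\mathcal B_1$**

```
input: f, η;
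begin
  run the refuter O(log(2/δ)) times on fresh examples;
  if most runs refute then refute F
  else
    begin
      apply H to ⌈log₂(3/δ)⌉ fresh samples of size m;
      draw O(log(2/δ)/ε'²) further examples;
      output a candidate with the fewest mistakes on them;
    end
end
```

By Markov's inequality, each candidate has excess error at most $16(j+1)!\,\varepsilon'$ with probability at least $1/2$. Each of the following events therefore has probability at most $\delta/3$: the majority vote is wrong; no candidate meets this bound; the error of some candidate is misestimated by more than $\varepsilon'$. If none occurs, any hypothesis that is output has excess error at most $(16(j+1)!+2)\varepsilon'<\varepsilon$. □

Decreasing $\varepsilon'$ only strengthens Definition 1. Taking $j=1$, and then $j$ arbitrarily large, we obtain the following.

**Corollary 1.** A class has polynomial-sample informed learners if and only if it has polynomial-sample informed refuters. If, for every $\varepsilon'$, it has informed refuters with sample complexity independent of $n$, then for all fixed $\varepsilon,\varepsilon',\delta$ it has informed learners with sample complexity $n^{o(1)}$.

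## 3 Classes That Are Easier to Refute than to Learn

We now show that the dependence on $n$ cannot be removed. Our classes are built from cliques in a nested sequence of graphs.

**Definition 3.** Let $V$ be a finite set with reflexive symmetric relations $\sim_0\ \supseteq\ \sim_1\ \supseteq\dots\supseteq\ \sim_L$, where $\sim_0$ relates all pairs. An *$l$-clique* is a set whose elements are pairwise related by $\sim_l$. These relations and a nonempty family $\mathcal Z$ of $k$-element $L$-cliques form a *$(k,L)$-system* if the following hold.

(a) If $l<L$ and $v\not\sim_l w$, then the common $\sim_{l+1}$-neighbors of $v$ and $w$ form an $l$-clique.

(b) The pairs $(Z,v)$ with $v\in Z\in\mathcal Z$ admit a permutation $(Z,v)\mapsto(Z',v')$ such that $Z'\setminus\{v'\}=Z\setminus\{v\}$ and $v\not\sim_1v'$.

Condition (a) will make refutation easy, and condition (b) will make learning hard. The main task is to keep $V$ small. We use a discrete form of iterated integrals and their shuffle identities [Che57, Ree58]. The first level of the construction is the Popescu–Rohrlich relation [PR94].

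**Lemma 4.** For all $k\ge2$ and $L\ge1$, there is a $(k,L)$-system with $\log_2|V|\le k^{18L}$.

**Proof.** We consider functions from words over $\{1,\dots,k\}$ to the algebraic closure of $\mathbf F_2$. A function has *color $i$* if it vanishes at the empty word and is unchanged when any letter other than $i$ is appended. For $a$ of color $i$ and any function $c$, let $a\prec c$ be the function of color $i$ defined by
$$(a\prec c)(\omega i)=(a\prec c)(\omega)+c(\omega)\bigl(a(\omega i)-a(\omega)\bigr).$$
This operation is bilinear. Comparing increments gives
$$(a\prec c)\prec d=a\prec(cd),\qquad ac=a\prec c+c\prec a, \tag{2}$$
where the second identity requires $a$ and $c$ to have different colors.

*The vertices.* We define finite fields $\mathbf K_l$ and $\mathbf K_l$-valued functions $y^l_i$ of color $i$. Let $\mathbf K_1=\mathbf F_2$, and let $y_i^1$ be the parity of the number of letters $i$.

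Given level $l$, let $E_l$ list all expressions built from $y^l_1,\dots,y^l_k$ by $\prec$ with at most three leaves, allowing repeated leaves. An expression has the color of its leftmost leaf. Number the expressions $a_0,\dots,a_{N-1}$, where $N=k+k^2+2k^3\le k^5$. Put $\kappa(q)=q+2Nq^2$. The sum $\kappa(q)+\kappa(q')$ is less than $4N^3\le k^{17}$. It determines $q+q'$ and $q^2+q'^2$, and hence $\{q,q'\}$. Choose $\xi$ of degree $k^{17}$ over $\mathbf K_l$, and set
$$\mathbf K_{l+1}=\mathbf K_l(\xi),\qquad y_i^{l+1}=\sum_{q:\ a_q\text{ has color }i}\xi^{\kappa(q)}a_q .$$

Let $V$ consist of the pairs $(i,y_i^{L+1}(\omega))$, and call $i$ the color of the pair. Then $\log_2|V|\le k^{17L}+\log_2k\le k^{18L}$. Fix a word $\omega_v$ representing each vertex $v$, and write $a(v)=a(\omega_v)$. The value of $y_i^{l+1}$ determines the values of all members of $E_l$ of color $i$, including $y_i^l$. Hence, if $a\in E_1\cup\dots\cup E_L$ has the color of $v$, then $a(v)$ does not depend on the representative.

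*The relations.* Let $v,u$ have different colors, and let $a,c$ have the colors of $v,u$ respectively. Put
$$[a,c](v,u)=a(v)c(u)-(a\prec c)(v)-(c\prec a)(u).$$
For $1\le l\le L$ and vertices $v,u$ of colors $i\ne p$, declare $v\sim_lu$ if $[y_i^l,y_p^l](v,u)=0$. If both have color $i$, declare $v\sim_lu$ if $y_i^l(v)=y_i^l(u)$. These relations do not depend on the representatives.

Suppose that $v\sim_{l+1}u$, where $1\le l<L$. If the colors differ, expand the bracket in powers of $\xi$. The powers that occur are distinct and linearly independent over $\mathbf K_l$, so
$$[a,c](v,u)=0\quad\text{for all }a,c\in E_l\text{ of the respective colors}. \tag{3}$$
If the colors agree, then $v$ and $u$ agree on all members of $E_l$ of that color, so they have the same $\sim_l$-neighbors. In both cases $v\sim_lu$. Thus the relations are nested.

*Condition (a).* Let $v\not\sim_lw$ have colors $i$ and $j$. Then $l\ge1$, and we omit the superscript $l$. Put $b=y_j$, and define a linear functional on the functions of color $i$ by
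$$\Lambda(a)=\begin{cases}a(v)-a(w)&\text{if }i=j,\\ [a,b](v,w)&\text{if }i\ne j.\end{cases}$$
By assumption, $\Lambda(y_i)\ne0$.

Let $u$ be a common $\sim_{l+1}$-neighbor. Its color is neither $i$ nor $j$. Otherwise it would have the same $\sim_l$-neighbors as $v$ or $w$, which would give $v\sim_lw$. Let $a,c\in E_l$ have the colors of $v,u$ and at most three leaves in total. We claim that
$$\Lambda(a)\,c(u)=\Lambda(a\prec c). \tag{4}$$
If $i=j$, the difference of the two sides is $[a,c](v,u)-[a,c](w,u)$. If $i\ne j$, expanding and using (2) shows that the difference is
$$b(w)\,[a,c](v,u)+[b,c\prec a](w,u)-[a\prec b,c](v,u)-[b\prec a,c](w,u).$$
Every argument of a bracket has at most three leaves. So every bracket vanishes by (3), which proves (4).

Now let $u,u'$ be common neighbors of colors $p,p'$. Put $a=y_i$, $c=y_p$ and $d=y_{p'}$. If $p=p'$, then (4) gives $c(u)=c(u')$. If $p\ne p'$, then (4) and (2) give
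$$\begin{aligned}
\Lambda(a)\,c(u)\,d(u')&=\Lambda\bigl((a\prec c)\prec d\bigr)\\
&=\Lambda\bigl(a\prec(c\prec d)\bigr)+\Lambda\bigl(a\prec(d\prec c)\bigr)\\
&=\Lambda(a)\bigl((c\prec d)(u)+(d\prec c)(u')\bigr),
\end{aligned}$$
so $[c,d](u,u')=0$. In both cases $u\sim_lu'$.

*Condition (b).* Let $\mathcal Z$ consist of the sets $Z_\omega=\{(i,y_i^{L+1}(\omega)):1\le i\le k\}$. They are $L$-cliques by (2). The sets $Z_\omega$ and $Z_{\omega i}$ differ only in color $i$. Their vertices of that color have different values of $y_i^1$, so they are not related by $\sim_1$.

It remains to show that $Z_\omega\mapsto Z_{\omega i}$ is a well-defined permutation of $\mathcal Z$. Suppose that all functions in $E_1\cup\dots\cup E_L$ agree on one of the two pairs $(\omega,\omega')$ and $(\omega i,\omega'i)$. We show, in the order of their construction, that they agree on both. This holds for the parities, and is preserved by linear combinations. If $a$ and $c$ agree on both pairs, then $a\prec c$ has the same increment at $\omega$ and at $\omega'$, so its agreement on one pair implies its agreement on the other. Thus $Z_\omega=Z_{\omega'}$ if and only if $Z_{\omega i}=Z_{\omega'i}$. □

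**Lemma 5.** In a $(k,L)$-system, choose $Z\in\mathcal Z$ uniformly and draw $m\le k/4$ independent uniform points of $Z$. If a 1-clique $A$ is computed from these points, then $\mathbf E|Z\setminus A|\ge3k/8$.

**Proof.** Draw one more uniform point $v\in Z$. Whatever $(Z,v)$ is, the sample misses $v$ with probability $(1-1/k)^m\ge3/4$. Condition on this event. The pair $(Z,v)$ is still uniform, and the sample is drawn from $Z\setminus\{v\}$. By Definition 3(b), the pairs $(A,v)$ and $(A,v')$ have the same law. Since $A$ cannot contain both $v$ and $v'$, it misses $v$ with conditional probability at least $1/2$. □

The next lemma uses the container argument of Kleitman and Winston [KW82], which Blais and Seth [BS23] applied to property testing.

**Lemma 6.** Let $\approx$ and $\sim$ be reflexive symmetric relations on $V$. Suppose that the common $\approx$-neighbors of any $v\not\sim w$ form a $\sim$-clique. Let $P$ be a finitely supported distribution on $V\cup\{\bot\}$, and let $0<\beta,\delta<1$. Let $\hat P$ be the empirical distribution of
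$$m\ge C\bigl(\beta^{-3}\log(2/\beta)+\beta^{-2}\log(1/\delta)\bigr)$$
points, where $C$ is a large absolute constant. Then, with probability at least $1-\delta$,
$$\max_{\approx\text{-cliques }A}\hat P(A)\le\max_{\sim\text{-cliques }A}P(A)+4\beta .$$

**Proof.** Let $\alpha$ be the maximum on the right. For a sequence $\sigma$ of vertices, let $N(\sigma)$ be their common $\approx$-neighborhood, which is $V$ if $\sigma$ is empty. Put
$$W(\sigma)=\{u\in N(\sigma):P(N(\sigma)\setminus N(u))\le\beta\}.$$
Then $P(W(\sigma))\le\alpha+2\beta$. Indeed, either $W(\sigma)$ is a $\sim$-clique, or it contains $v\not\sim w$. In the second case, the $\sim$-clique $N(v)\cap N(w)$ contains all of $N(\sigma)$ except for mass at most $2\beta$.

Let $A$ be an $\approx$-clique of sample points. Start with the empty $\sigma$, and append a point of $A\setminus W(\sigma)$ as long as there is one. We always have $A\subseteq N(\sigma)$, so each step lowers $P(N(\sigma))$ by more than $\beta$. Hence $A\subseteq W(\sigma)$ for a sequence $\sigma$ of at most $q=\lfloor1/\beta\rfloor$ sample points.

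There are at most $(m+1)^q$ choices for the positions of these points. Fix a choice and condition on the points in those positions. Hoeffding's inequality for the remaining points gives $\hat P(W(\sigma))\le P(W(\sigma))+\beta+q/m$, except with probability at most $\exp(-2\beta^2(m-q))$. Since $q/m\le\beta$, a union bound completes the proof. □

**Theorem 2.** For all $0<\varepsilon'\le\varepsilon\le1/8$, there is a class $\mathcal F$ over $\{0,1\}$ with the following properties.

(i) At every length, $\mathcal F$ has an $\varepsilon'$-refuter with sample complexity $O(\varepsilon'^{-3}\log(1/\varepsilon'))$. This refuter is not given the target.

(ii) For all large $n$, every informed $(\varepsilon,\varepsilon',1/4)$-learner for $\mathcal F$ needs $\Omega(n^{\varepsilon'/(180\varepsilon)})$ examples, even for $\eta=0$.

**Proof.** Put $Q=\lceil8/\varepsilon'\rceil$ and $L=\lceil\varepsilon Q\rceil$. Then $L\le Q/2$ and $L\le10\varepsilon/\varepsilon'$. Let $V$ be the disjoint union of the $(k,L)$-systems $V_k$ of Lemma 4, for $k\ge2$. Vertices from different systems are related only by $\sim_0$, so Definition 3(a) still holds.

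Write $[Q]=\{1,\dots,Q\}$. Identify the elements of $V_k\times[Q]$ with distinct strings of length $k^{18L}+Q$. Let $\mathcal F$ consist of all subsets of the sets
$$A\times U,\qquad A\text{ an }l\text{-clique},\quad U\subseteq[Q],\quad |U|=Q-L+l,\quad 0\le l\le L .$$
Thus a concept may pass to the next weaker relation by giving up one element of $U$.

For (i), we use the minimum empirical error, as [MS94] does.

**Refuting Algorithm $\mathcal B_2$**

```
input: η;
begin
  draw m = O(log(1/ε')/ε'³) examples;
  if every concept in F errs on at least (η + ε'/2)m of them
    then refute F
    else accept F;
end
```

If $opt(P)\le\eta$, Hoeffding's inequality for one best concept shows that $\mathcal B_2$ accepts with probability at least $3/4$.

For the other case, note that $\mathcal F$ is closed under subsets. Hence
$$opt(P)=P(f)-\max_{l,A,U}P\bigl(f\cap(A\times U)\bigr),$$
and the same formula holds for the empirical distribution $\hat P$. Put $\beta=\varepsilon'/20$. For each pair $(l,U)$, send a point $(v,t)\in f$ with $t\in U$ to $v$, and send every other string to $\bot$. Apply Lemma 6 to the image of $P$, with $\sim_l$ as $\approx$ and $\sim_{\max(l-1,0)}$ as $\sim$.

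There are at most $(L+1)2^Q$ pairs $(l,U)$. So, with probability at least $3/4$, all these applications succeed and $|\hat P(f)-P(f)|\le\beta$. For $l\ge1$ and any $l$-clique $A$, there is then an $(l-1)$-clique $A'$ with
$$\hat P\bigl(f\cap(A\times U)\bigr)\le P\bigl(f\cap(A'\times U)\bigr)+4\beta.$$
Delete from $U$ an element $t$ for which $P(V\times\{t\})$ is least. This turns $A'\times U$ into a concept, and loses mass at most $2/Q\le\varepsilon'/4$. For $l=0$ no deletion is needed. It follows that
$$opt(\hat P)\ge opt(P)-5\beta-\varepsilon'/4=opt(P)-\varepsilon'/2,$$
which proves (i).

For (ii), put $k=\lfloor(n-Q)^{1/(18L)}\rfloor$ and $f=X$. Choose $Z$ uniformly from the family $\mathcal Z$ of $V_k$, and let $P$ be uniform on $Z\times[Q]$. Then $opt(P)=0$.

A concept with $l=0$ has error at least $L/Q\ge\varepsilon$. So a successful hypothesis projects to a 1-clique $A\subseteq V_k$ with $|Z\setminus A|<k/8$. Given uniform points of $Z$, attach independent uniform second coordinates and run the learner. Return the projection of its hypothesis if this is a 1-clique, and return the empty set in all other cases. Then
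$$\mathbf E|Z\setminus A|\le\frac34\cdot\frac k8+\frac k4<\frac{3k}8 .$$
By Lemma 5, the learner uses more than $k/4$ examples. □

The class in Theorem 2 depends on $\varepsilon'$, and Corollary 1 shows that this is unavoidable. To obtain one class for all accuracies, we use the flag-no-square pseudomanifolds of Januszkiewicz and Świątkowski. Their complexes were introduced to learning theory by Brukhim et al. [BCD+22], to separate the Natarajan and DS dimensions.

**Lemma 7.** [JS03, JS06] For every $k\ge2$, there is a finite graph with no induced 4-cycle in which every maximal clique has $k$ vertices, and every clique with $k-1$ vertices lies in exactly two maximal cliques.

**Theorem 3.** There is a class that has $\varepsilon'$-refuters with sample complexity $O(\varepsilon'^{-3}\log(2/\varepsilon'))$ for all $\varepsilon'$ and $n$, but for which the sample complexity of informed learning with $\varepsilon=1/8$, $\delta=1/4$ and $\eta=0$ tends to infinity with $n$.

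**Proof.** Identify the vertices of the disjoint union of these graphs with strings, and let $\mathcal F$ consist of all cliques. Since there is no induced 4-cycle, the common neighbors of two nonadjacent vertices form a clique. So Lemma 6 applies with both relations taken to be "adjacent or equal". The analysis of $\mathcal B_2$ above, without the sets $U$, gives the refuters.

In each graph, exchanging the two maximal cliques through a $(k-1)$-clique satisfies Definition 3(b). The two exchanged vertices are nonadjacent, because there is no clique of size $k+1$. Take $f=X$, and let $P$ be uniform on a random maximal clique of the $k$-th graph. As in Theorem 2, Lemma 5 shows that more than $k/4$ examples are needed once $X_n$ contains that graph. □

## 4 Concepts with Many Labels

Now let concepts be functions from $X$ to an arbitrary set of labels, with error $P(g\ne f)$. A *predictor* must output a function of error less than $\varepsilon$, with probability at least $1-\delta$, whenever $opt(P)=0$. A *proper learner* is a predictor whose output is in $\mathcal F$. None of the algorithms in the next statement is given the target.

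**Corollary 2.** A class has polynomial-sample proper learners if and only if it has polynomial-sample predictors and polynomial-sample refuters. The equivalence fails if the sample sizes must be independent of $n$.

**Proof.** Section 2 uses only the sets $\{x\in X_n:g(x)\ne f(x)\}$. So Theorem 1 holds for any set of labels, with $\lambda=1+\log_2|X_n|$. Use the predictor to find $f'$ with $P(f'\ne f)<\varepsilon/4$. Then apply Theorem 1 to the known target $f'$ and fresh points, with $j=1$, threshold $\varepsilon/4$ and accuracy $\varepsilon/2$. The output has error less than $\varepsilon$ for $f$.

For the converse, a proper learner is already a predictor. We obtain a refuter by a reduction in the style of [HKLM22]. Let the proper learner use $m$ examples at accuracy $\varepsilon'/4$ with $\delta=1/16$, and let $g$ be a best concept. Run the learner on every subsequence of length $m$ of $O(m/\varepsilon')$ examples. If $P(g=f)\le\varepsilon'/4$, every concept is within $\varepsilon'/4$ of optimal. Otherwise, with probability at least $15/16$, the sample contains $m$ points on which $g=f$. The first $m$ such points are drawn independently from $P$ conditioned on $g=f$. Thus some output has error at most $opt(P)+\varepsilon'/4$ with probability at least $7/8$. With $O(m/\varepsilon'^3)$ further examples, estimate the errors of all outputs to within $\varepsilon'/8$, with probability at least $7/8$. Refute if every estimate is at least $\eta+\varepsilon'/2$.

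For the last claim, take the class of Theorem 3. As in [DS14, ADD+25], replace each $g$ by the function $\tilde g$ with label $*$ on $g$ and label $g$ elsewhere. A predictor outputs $\tilde g$ if it sees a label $g$, and the constant $*$ otherwise. It needs $O(\varepsilon^{-1}\log(2/\delta))$ examples. For the constant target $*$, proper learning is the task of Theorem 3, so its sample complexity is unbounded.

It remains to give a refuter. For any target $f$,
$$P(\tilde g=f)=P\bigl(g\cap f^{-1}(*)\bigr)+P\bigl(f^{-1}(g)\setminus g\bigr).$$
The sets in the last term are pairwise disjoint, so $O(\beta^{-2})$ examples estimate all their probabilities to within $\beta$. At most $1/\beta$ of them have probability above $\beta$, and Hoeffding's inequality handles the corresponding concepts individually. For the other concepts, Lemma 6 bounds the empirical agreement by $1-opt(P)+6\beta$. Taking $\beta=\varepsilon'/12$ shows that $\mathcal B_2$ is a refuter with sample complexity independent of $n$. □

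## 5 Conclusion

We have compared the two tasks in refutably PAC learning when the target is known. Consider the classes that have $\varepsilon'$-refuters with sample complexity independent of $n$, and let $\theta$ be the supremum of the exponents of $n$ needed for their informed learning at accuracy $\varepsilon\le1/8$. For large $\rho=\varepsilon/\varepsilon'$, Theorems 1 and 2 give
$$\frac1{180\rho}\le\theta\le O\!\left(\frac{\log\log\rho}{\log\rho}\right).$$
So $\theta$ is always positive and tends to zero as $\rho$ grows. We have not determined its exact rate of decay. The learner of Theorem 1 comes from a minimax argument, and we make no claim about its running time.
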